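# A Harmonic Threshold for Task Migrations When Budgeted Jobs Share a Time Window

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xu et al. schedule budgeted jobs with concave utilities on priced machines whose service rates are i.i.d. over time with unknown means. Their simulations show that utility trades off against task migrations. We determine how few migrations are compatible with their square-root regret when $N$ jobs share one window of $T$ slots on $M$ machines. We count a launch whenever a machine starts to host a job, and write $H_N=1+\frac12+\dots+\frac1N$. For arbitrary prices, budgets and Lipschitz concave utilities, we achieve regret $\tilde O(M\sqrt{NT}/\varepsilon)$ with no budget violation and at most $(H_N+\varepsilon)M+4N+4$ expected launches, whatever the horizon. Conversely, for fixed $N\le M$ and $T\to\infty$, every budget-respecting algorithm with worst-case regret $T^{1/2+o(1)}$ needs $(M-N+1)H_N-o(1)$ expected launches. In a large cluster, the threshold is therefore exactly $H_N$ launches per machine. For linear utilities, unit prices, budgets $T$ and $M=N$ a power of two, the threshold is exactly $M+\frac12M\log_2M$ launches in total.**

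***Index Terms*—Multi-armed bandit, task migration, switching constraints, lower bound.**

## I. Introduction

A scheduler that learns the speeds of its machines has to revise its decisions. Each revision stops a task in one place and starts one elsewhere, and for a training job this means moving data and model state. It is therefore useful to know how much movement learning requires.

Xu, Liu, Lau, Zeng, Guo and Liu [1] model a cluster as a bandit whose arms are priced machines. Each job has a budget and a concave utility of its completed work. For $N$ jobs with a common window of $T$ slots, their Corollary 1 gives regret $\tilde O(MN\sqrt T)$. Their algorithm samples a new assignment in every slot and has no migration guarantee. In their simulations, reducing the share of servers with migrations from about 20% to 3% reduces the gain over a fair scheduler from 40% to 17%.

The bandit literature suggests a limit to what can be saved. For ordinary bandits and for bandits with knapsacks, square-root regret needs a number of switches that grows like $\log\log T$ [2], [3]. We show that the cluster model behaves differently. The number of migrations need not grow with $T$ at all, but it must grow with the number of jobs.

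All results concern jobs with a common window and machines that host one task at a time. Our contributions are as follows.

- After discussing related work in Section II and the model in Section III, we give in Section IV an algorithm with at most $(H_N+\varepsilon)M+4N+4$ expected launches. It never exceeds a budget. Its regret bound replaces the factor $N$ of [1] by $\sqrt N/\varepsilon$, at the cost of extra logarithms.
- In Section V, we show for fixed $N\le M$ and $T\to\infty$ that regret $o(T^{1/(2-2^{1-N})})$ forces $(M-N+1)H_N-o(1)$ expected launches. For two jobs in a large cluster, 1.51 launches per machine thus allow regret $\tilde O(\sqrt T)$, whereas 1.49 do not allow $o(T^{2/3})$.
- In Section VI, we show that order $M\log N$ launches remain necessary with unit prices and linear utilities, when $N$ is a power of two dividing $M$. We find the exact number when $M=N$. Section VII concludes.

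## II. Related Work

Bandits with switching limits are the closest line of work. Cesa-Bianchi, Dekel and Shamir [4] and Perchet et al. [5] obtain near-optimal regret with $O(\log\log T)$ stages. Simchi-Levi and Xu [2] determine the trade-off for $K$ arms and show that $\Omega(K\log\log T)$ switches are necessary for near-optimal regret. Simchi-Levi, Xu and Zhao [3] extend the trade-off to knapsack constraints. These models pull one arm per slot, so switches are forced by the need to observe different arms. By contrast, our lower bounds hold even if every machine is observed in every slot. We borrow the doubly exponential time scales of [4], [5].

Farias and Madan [6] pull arms in parallel and never return to a discarded arm. For a class of Bayesian bandits, they guarantee a constant fraction of the optimal reward. Altschuler and Talwar [7] study switching budgets under adversarial losses.

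Bandits with knapsacks [8] have been extended to concave rewards [9] and to semi-bandit feedback [10], without limits on switching. Our algorithm keeps a shrinking set of plausibly optimal plans and explores with a well-spread member of that set. This idea comes from policy elimination [11] and balanced exploration [8]. What we add is a rising share threshold that allows a machine–job pair to be removed from exploration permanently.

Harmonic numbers arise from random choice within a shrinking set in metrical task systems [12] and paging [13], and we use that argument. In those problems the adversary chooses the set directly. Here it can only perturb service rates, so the main task in the lower bound is to encode every order of removal in one known family of concave utilities. The use of basic solutions to leave few machines fractional is standard [14].

## III. System Model and Problem Formulation

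### A. Problem formulation

We use the setting of [1, Corollary 1]. There are $M$ machines and $N$ jobs, all present in slots $1,\dots,T$. Machine $i$ has a known price $p_i\in(0,1]$ per slot. In slot $t$ it delivers service $\theta_i^t\in[0,1]$, whichever job it hosts. For each $i$, the variables $\theta_i^t$ are i.i.d. with unknown mean $\theta_i$. Job $j$ has a known budget $B_j$ and a known concave, $\pi$-Lipschitz utility $f_j$ on $[0,M]$.

In each slot the scheduler assigns each machine to at most one job, and then observes the service of the busy machines. A job may use several machines at once. Its total payment must never exceed $B_j$. We write $X_j$ for the total service it receives.

### B. Objective and performance metrics

Let OPT be the largest value of $\sum_jTf_j(X_j/T)$ over feasible schedules when each $\theta_i^t$ is replaced by $\theta_i$. Following [1], the regret is
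$$\mathrm{Reg}_T=\mathrm{OPT}-\sum_{j=1}^NTf_j(X_j/T).$$

A *launch* is a pair $(i,t)$ such that machine $i$ hosts in slot $t$ a job that it did not host in slot $t-1$. First starts are included, so a machine that keeps one job throughout has one launch.

An algorithm is *rate-preserving* if, for fixed $M$ and $N$ and for $\pi=1$, its worst-case expected regret is at most $T^{1/2+o(1)}$. Let $L^*(M,N)$ be the infimum of the numbers $L$ such that some rate-preserving algorithm has at most $L$ expected launches on every instance and for every $T$.

## IV. Resource Allocation with Few Launches

A *plan* is a nonnegative matrix $x=(x_{ij})$, with $1\le i\le M$ and $0\le j\le N$, whose rows sum to one and which satisfies $\sum_ip_ix_{ij}\le B_j/T$ for $j\ge1$. Column $0$ records idle time. Let $\mathcal P$ be the convex set of plans, and put
$$F_\theta(x)=\sum_{j=1}^Nf_j\Big(\sum_{i=1}^M\theta_ix_{ij}\Big).$$
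Let $x^*$ maximize $F_\theta$ over $\mathcal P$. Then $\mathrm{OPT}\le TF_\theta(x^*)$.

An *edge* is a pair $(i,j)$ with $j\ge1$. For a set $D$ of entries, $x(D)$ denotes their sum.

### A. Estimation of the service rates

Fix $\varepsilon,\delta\in(0,1]$ and set
$$\gamma=\ln\frac{2MT^2}{\delta},\qquad \alpha=\frac{\varepsilon}{25N},\qquad R=\lfloor\log_2(\alpha^2NT)\rfloor .$$
If $R<1$, we leave all machines idle. The regret is then at most $\pi MT=O(\pi M\sqrt{NT}/\varepsilon)$. From now on assume $R\ge1$.

Let $\mathcal E$ be the event that, for every machine $i$ and every interval of $n$ slots, the average of $\theta_i^t$ over the interval is within $\sqrt{\gamma/(2n)}$ of $\theta_i$. Hoeffding's inequality and a union bound give $\Pr[\mathcal E]\ge1-\delta$.

For $0\le r\le R$, define a share threshold, a confidence radius and an error allowance by
$$\alpha_r=\alpha\,2^{(r-R)/2},\qquad \rho_r=\sqrt{\gamma/2^r},\qquad \beta_r=M(\rho_r+R\rho_R).$$
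Define also the weights $w_r=2^r/(T\alpha_r)$ for $r<R$, and $w_R=1-\sum_{r<R}w_r$. Since $2^R\le\alpha^2NT$, summing geometric series gives
$$\sum_{q\le r}\alpha_q\le3.5\,\alpha_r,\qquad N\sum_{r<R}\alpha_r\le\frac{\varepsilon}{10},\qquad 1-w_R\le\frac{\varepsilon}{10}. \tag{1}$$
Moreover, for all $r\le R$,
$$N\alpha_r\rho_r\le\rho_R,\qquad w_r\rho_r\le\rho_R. \tag{2}$$

### B. Algorithm design

The algorithm explores for $R$ epochs and then commits to a schedule. It maintains a compact convex set $K_r$ of candidate plans and a set $E_r$ of live edges. All ties and arbitrary choices are resolved by fixed rules.

**Algorithm 1, exploration.** Set $K_0=\mathcal P$ and $\hat\theta=0$, and let $E_0$ contain all edges. Each machine draws a uniformly random order of the jobs. For $r=0,\dots,R-1$:

1. Choose $y^r\in K_r$ maximizing $\sum_{e\in E_r}\min\{y_e,\alpha_r\}$.
2. Put $D_r=\{e\in E_r:y^r_e<\alpha_r\}$ and $E_{r+1}=E_r\setminus D_r$.
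3. Use the following assignment for $2^r$ slots.
   - A machine $i$ with an edge in $E_{r+1}$ hosts the first job $j$ in its order with $(i,j)\in E_{r+1}$. It then replaces $\hat\theta_i$ by its average service in this epoch.
   - Every other machine follows a largest entry of its row of $y^r$, which may be the idle entry.
4. Put $K_{r+1}=\{x\in K_r:F_{\hat\theta}(x)\ge\max_{K_r}F_{\hat\theta}-2\pi\beta_{r+1}\}$.

To describe the commitment, let $D=\bigcup_{r<R}D_r$, and measure the uncertainty of a matrix by
$$u_r(x)=\rho_r\,x(E_r)+\sum_{q<r}\rho_q\,x(D_q).$$
The *summary* of $x$ consists of $2N+1$ linear functionals: $u_R(x)$, and for each job the two sums $\sum_ip_ix_{ij}$ and $\sum_i\hat\theta_ix_{ij}$. Here $\hat\theta$ is the final estimate.

Put $c=2N+2$. To *sparsify* a nonnegative matrix is to replace it by a basic nonnegative solution with the same row sums, the same summary, and the same value of one further linear functional. The result has at most $M+c$ nonzero entries. If all row sums are positive, at most $c$ rows have more than one nonzero entry.

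**Algorithm 1, commitment.** Let $C_{ij}$ be the number of exploration slots that machine $i$ spent on column $j$.

5. Choose any $y^R\in K_R$. Sparsify it to $x'$, also preserving the mass on $D$. Let $G$ be the set of entries outside $D$, idle entries included, at which $x'$ equals one.
6. Form
$$z=\sum_{r<R}w_ry^r-C/T+w_Rx'.$$
Sparsify it to $z'$, also preserving the mass on $G$.
7. Machine $i$ hosts each job $j$ for $\lfloor Tz'_{ij}\rfloor$ consecutive slots. If it has an edge in $G$, it runs that edge first. It idles for any time left.

Lemma 2 below shows that $z\ge0$, so Step 6 is well defined.

### C. Main results

**Theorem 1.** *On every instance of Section III, Algorithm 1 respects all budgets, and its expected number of launches is at most*
$$(H_N+\varepsilon)M+4N+4 .$$
*With probability at least $1-\delta$,*
$$\mathrm{Reg}_T=O\big(\varepsilon^{-1}\pi M\sqrt{\gamma NT}\,\log T\big).$$

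The proof rests on a balance. An edge discarded in epoch $r$ may remain uncertain to order $2^{-r/2}$, but the mass on such edges is limited by a threshold of order $2^{r/2}$. An edge that is used has enough share in $y^r$ for its use to be treated as an advance on that plan. Both effects cost order $\sqrt T$ per epoch.

*1) Feasibility and launches.* The next three lemmas hold for every realization of the service rates.

**Lemma 1.** *For $r<R$, every $x\in K_r$ satisfies $x(D_r)\le MN\alpha_r$.*

*Proof.* Move from $y^r$ to $(1-\lambda)y^r+\lambda x\in K_r$, with $\lambda>0$ small. In the objective of Step 1, the term of an edge $e\in D_r$ changes by $\lambda(x_e-y^r_e)\ge\lambda(x_e-\alpha_r)$. Every other term falls by at most $\lambda\alpha_r$. Optimality of $y^r$ gives $x(D_r)\le\alpha_r|E_r|$. □

**Lemma 2.** *We have $z\ge w_Rx'$ entrywise, and the schedule is feasible. The matrix $\tilde x=C/T+z'$ is a plan with the same summary as $\bar x=\sum_{r\le R}w_ry^r$.*

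*Proof.* In epoch $r$, each machine follows an entry $e$ with $y^r_e\ge\alpha_r$. For a live edge this holds by Step 2. Otherwise the entry is at least $1/(N+1)\ge\alpha_r$. The epoch adds $2^r/T=w_r\alpha_r\le w_ry_e^r$ to that entry of $C/T$. Hence $C/T\le\sum_{r<R}w_ry^r$, which proves the first claim.

Each row of $Tz'$ sums to the number of slots left after exploration, so Step 7 fits in the window. The summaries of $\tilde x$ and $\bar x$ agree by linearity. Since $\bar x\in\mathcal P$ and the summary includes each job's payment, $\tilde x\in\mathcal P$. Rounding down can only lower the payments. □

**Lemma 3.** *The expected number of launches, over the random orders, is at most $(H_N+\varepsilon)M+2c$.*

*Proof.* Fix all service rates. A machine's service does not depend on the job it hosts. By induction, the estimates and the objects $K_r,y^r,E_r,x',G$ therefore do not depend on the random orders. We count three kinds of launches.

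*Live edges and edges of $G$.* Fix a machine $i$ and let $J_r=\{j:(i,j)\in E_r\}$ for $1\le r\le R$. Let $J_{R+1}=\{j\ge1:(i,j)\in G\}$, which has at most one element. Then $J_1\supseteq\dots\supseteq J_{R+1}$.

Launches of this kind occur only when a new job becomes the first, in the machine's order, of the current set. That job stays first until it leaves the chain. Number the jobs so that every $J_r$ is an initial segment. Job $q$ can be first in some $J_r$ only if it precedes jobs $1,\dots,q-1$ in the random order, which has probability $1/q$. So there are at most $MH_N$ such launches in expectation.

*Exploration without a live edge.* Suppose a machine without a live edge hosts a job in epoch $r$. That job's entry in $y^r$ is at least the idle entry, so at least half of the row lies on $D_0\cup\dots\cup D_r$. By Lemma 1 and (1), there are at most $7MN\alpha_r$ such machines. Summing over $r$ gives at most $0.7\varepsilon M$ launches.

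*Commitment outside $G$.* Lemma 1 and (1) give $x'(D)=y^R(D)\le\varepsilon M/10$. At least $M-c$ rows of $x'$ contain a one, so $|G|\ge M-c-\varepsilon M/10$.

By Lemma 2, $z'(G)=z(G)\ge w_R|G|$. Entries of $z'$ are at most one, so at least $w_R|G|$ of its nonzero entries lie in $G$. The number outside $G$ is at most
$$M+c-w_R|G|\le M+c-|G|+(1-w_R)M\le2c+0.2\varepsilon M .$$
Each causes at most one launch. Adding the three counts proves the lemma. □

*2) Bandit analysis.*

**Lemma 4.** *On $\mathcal E$, the following hold for $0\le r\le R$. The set $K_r$ contains $x^*$, and every $x\in K_r$ satisfies*
$$u_r(x)\le\beta_r,\qquad F_\theta(x)\ge F_\theta(x^*)-4\pi\beta_r .$$

*Proof.* Let $\hat\theta$ be the estimate after $r$ epochs. If $(i,j)\in E_q$ with $1\le q\le r$, then $\hat\theta_i$ is an average over at least $2^{q-1}$ consecutive slots, so $|\hat\theta_i-\theta_i|\le\rho_q$. The same bound holds for $q=0$ because $\rho_0\ge1$. As $D_q\subseteq E_q$, every plan satisfies
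$$|F_{\hat\theta}(x)-F_\theta(x)|\le\pi u_r(x). \tag{3}$$

For $r=0$, the claims follow from $x(E_0)\le M$ and the Lipschitz property. Let $r\ge1$ and suppose $x^*\in K_{r-1}$. For $x\in K_{r-1}$, Lemma 1 and (2) give
$$u_r(x)\le M\rho_r+\sum_{q<r}MN\alpha_q\rho_q\le\beta_r .$$
Thus $F_{\hat\theta}$ and $F_\theta$ differ by at most $\pi\beta_r$ on $K_{r-1}$. It follows that Step 4 keeps $x^*$, and keeps only plans within $4\pi\beta_r$ of optimal. □

*Proof of Theorem 1.* Lemmas 2 and 3 give feasibility and the launch bound. For the regret, assume $\mathcal E$ and put $\bar\beta=\sum_{r\le R}w_r\beta_r$. By (2), $\bar\beta\le(2R+1)M\rho_R$.

Concavity and Lemma 4 give $F_\theta(\bar x)\ge F_\theta(x^*)-4\pi\bar\beta$. Since $u_R\le u_r$ on nonnegative matrices, we also have $u_R(\bar x)\le\bar\beta$. The plans $\tilde x$ and $\bar x$ have equal summaries, and hence equal values of $F_{\hat\theta}$ and of $u_R$. Applying (3) to both yields
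$$\mathrm{OPT}-TF_\theta(\tilde x)\le6\pi T\bar\beta=O\big(\varepsilon^{-1}\pi M\sqrt{\gamma NT}\log T\big),$$
where we used $2^R\ge\varepsilon^2T/(1250N)$.

It remains to compare $\tilde x$ with the work actually delivered. Rounding loses at most $MN\le M\sqrt{NT}$ units. Each machine runs $R$ epochs of doubling length, followed by at most $N$ intervals of total length at most $T$. On $\mathcal E$, the absolute deviations from mean work over these intervals sum to $O(\sqrt{\gamma NT})$ per machine, by the Cauchy–Schwarz inequality. The Lipschitz property finishes the proof. □

*Discussion.* Regret never exceeds $2\pi MT$. With $\delta=1/T$ and any fixed $\varepsilon$, Algorithm 1 is therefore rate-preserving, and
$$L^*(M,N)\le MH_N+4N+4. \tag{4}$$
It is essential that a job may occupy many machines at once. Section V-C of [1] also allows a cap on a job's parallel tasks. One job with cap one is an ordinary bandit, for which [2] rules out a bound independent of $T$.

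## V. A Lower Bound on the Number of Launches

In this section and the next, $M$ and $N$ are fixed and $T\to\infty$. Constants may depend on $M$ and $N$. The lower bounds hold for randomized algorithms, even if the service of every machine, busy or idle, is revealed after each slot.

### A. Main results

**Theorem 2.** *Let $N\le M$. Suppose a budget-respecting algorithm has worst-case expected regret $o\big(T^{1/(2-2^{1-N})}\big)$ over instances with increasing, concave, 1-Lipschitz utilities. Then its worst-case expected number of launches is at least $(M-N+1)H_N-o(1)$.*

**Corollary 1.** *For $N\le M$,*
$$(M-N+1)H_N\le L^*(M,N)\le MH_N+4N+4 .$$
*Hence $L^*(M,N)/M\to H_N$ as $M\to\infty$ with $N$ fixed. Also, $L^*(M,N)=(1+o(1))M\ln N$ as $N\to\infty$, uniformly over $M\ge N$.*

*Proof.* The exponent in Theorem 2 exceeds $1/2$, so the display follows from Theorem 2 and (4). For the last claim, apply the lower bound to $\lceil N/\ln N\rceil$ jobs and give the other jobs budget zero. □

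To prove Theorem 2, we hide a random ranking of the jobs in successively finer digits of the service rates. Most machines belong with the last job in the ranking. Each time a digit becomes visible, one more job is ruled out for these machines, and those hosting it must move. The next two lemmas give the cost of a wrong assignment and the number of forced moves.

### B. The cost of a wrong assignment

Call an instance *sorted* if it has the following form.

- The machines form $N$ groups, each of total price $b$, and all budgets equal $bT$.
- Machine $i$ of group $q$ delivers $p_i$ times a Bernoulli variable of mean $\mu_q$, independently over machines and slots. The means satisfy $\mu_1>\dots>\mu_N>\mu_{N+1}:=0$.
- The jobs have a ranking $j_1,\dots,j_N$ such that $f_{j_q}$ has slope $v_q$ at $b\mu_q$. The slopes satisfy $v_q-v_{q+1}\ge\eta>0$ for all $q\le N$, where $v_{N+1}:=0$.

Let $g(i)$ be the group of machine $i$. Let $g(i,t)$ be the rank of the job it hosts in slot $t$, with $g(i,t)=N+1$ if it is idle.

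**Lemma 5.** *On a sorted instance, every budget-respecting algorithm satisfies*
$$\mathbb E\,\mathrm{Reg}_T\ge\frac\eta2\,\mathbb E\sum_{i,t}p_i\,\big|\mu_{g(i)}-\mu_{g(i,t)}\big| .$$

*Proof.* Giving group $q$ to job $j_q$ throughout is feasible. Let $\bar X_j$ be the work of job $j$ under the algorithm, with each service replaced by its mean. Then $\mathbb E\bar X_j=\mathbb EX_j$. Concavity and summation by parts give
$$\mathbb E\,\mathrm{Reg}_T\ge\mathbb E\sum_qv_q(bT\mu_q-\bar X_{j_q})=\mathbb E\sum_q(v_q-v_{q+1})S_q,$$
where $S_q=\sum_{l\le q}(bT\mu_l-\bar X_{j_l})$.

Let $U_q$ be the total price of the slots of groups $1,\dots,q$ that are not given to $j_1,\dots,j_q$. Let $V_q$ be the amount that these jobs spend on other groups. Their budgets total $qbT$, so $V_q\le U_q$. Consequently
$$S_q\ge\mu_qU_q-\mu_{q+1}V_q\ge\tfrac12(\mu_q-\mu_{q+1})(U_q+V_q).$$
The pair $(i,t)$ adds $p_i$ to $U_q+V_q$ exactly when $\min\{g(i),g(i,t)\}\le q<\max\{g(i),g(i,t)\}$. Summing over $q$ proves the claim. □

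### C. Revealing an instance one scale at a time

Fix an integer $\ell\ge0$ and put
$$a=T^{1/(2-2^{-\ell})},\qquad\Delta_h=a^{2^{-h}-1}\quad(0\le h\le\ell).$$
Then $\Delta_0=1$ and $a/\Delta_\ell=T$. For $h\ge1$, we have $\Delta_h^2=\Delta_{h-1}/a$ and $\Delta_h/\Delta_{h-1}\to0$.

Consider a random sorted instance whose prices, budgets and utilities are not random, and whose Bernoulli means lie in $[1/4,3/4]$. Let $\mathcal G_0\subseteq\dots\subseteq\mathcal G_\ell$ be $\sigma$-fields that partially describe the draw of the instance. Fix a machine $i$ and random job sets $\{1,\dots,N\}=J_0\supseteq\dots\supseteq J_\ell$, with $J_h$ being $\mathcal G_h$-measurable. Expectations now include the draw.

**Lemma 6.** *Suppose that the following hold, with $c_1,c_2>0$ and $q_h$ independent of $T$.*

1. *For each $h\ge0$, $\mathbb E\,\mathrm{Reg}_T$ is at least $c_1\Delta_h$ times the expected number of slots in which $i$ hosts no job of $J_h$.*
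2. *For each $h\ge1$, the vector of the machines' Bernoulli means is within $c_2\Delta_h$, in each coordinate, of a $\mathcal G_{h-1}$-measurable vector in $[1/4,3/4]^M$.*
3. *For each $h\ge1$, given $\mathcal G_{h-1}$, each job of $J_{h-1}$ lies outside $J_h$ with probability $q_h$.*

*If $\mathbb E\,\mathrm{Reg}_T=o(a)$, then machine $i$ has at least $1+\sum_{h=1}^{\ell}q_h-o(1)$ expected launches.*

*Proof.* Choose a positive $\kappa=\kappa_T\to0$ with $\mathbb E\,\mathrm{Reg}_T\le\kappa^2a$. Let $t_h=\lceil\kappa a/\Delta_h\rceil$, which is at most $T$ for large $T$. Let $\tau_h$ be the first slot in which $i$ hosts a job of $J_h$, or $T+1$ if there is none. Condition 1 and Markov's inequality give
$$\Pr[\tau_h>t_h]\le\kappa/c_1=o(1). \tag{5}$$

For $h\ge1$, let $A_h$ be the event that $\tau_{h-1}\le t_{h-1}$ and the job hosted in slot $\tau_{h-1}$ is outside $J_h$. The times $\tau_h$ are nondecreasing in $h$, and each one that is at most $T$ is a launch. On $A_h$ we have $\tau_h>\tau_{h-1}$. By (5), with probability $1-o(1)$ there are thus at least $1+\sum_h\mathbf 1_{A_h}$ launches. It remains to show that $\Pr[A_h]=q_h+o(1)$.

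Define a second experiment $\Pr'$. It draws the instance in the same way, but generates the services from the $\mathcal G_{h-1}$-measurable means of Condition 2. Two Bernoulli laws with means $\mu,\mu'\in[1/4,3/4]$ have Kullback–Leibler divergence at most $6(\mu-\mu')^2$. Consider the joint law of the instance, the algorithm's random bits and all services in the first $t_{h-1}$ slots. Its divergence between the two experiments is at most
$$6Mc_2^2\,t_{h-1}\Delta_h^2\le6Mc_2^2(\kappa+\Delta_h^2)=o(1).$$
By Pinsker's inequality, the probabilities of $A_h$ and of $\{\tau_{h-1}\le t_{h-1}\}$ each change by $o(1)$.

Under $\Pr'$, the run of the algorithm is conditionally independent of $J_h$ given $\mathcal G_{h-1}$. Condition 3 and (5) give $\Pr'[A_h]=q_h\Pr'[\tau_{h-1}\le t_{h-1}]=q_h-o(1)$. □

### D. Proof of Theorem 2

Take $\ell=N-1$ and set $\Delta_N=0$. Let $T$ be so large that $(2N+1)\Delta_{h+1}\le\Delta_h/4$ for all $0\le h<N$.

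*1) Machines.* Each of the groups $1,\dots,N-1$ is one machine of price $1$. Group $N$ consists of $m=M-N+1$ machines of price $1/m$. Thus $b=1$, and all budgets are $T$.

*2) A tree of rates.* A *word* is a nonempty sequence of distinct jobs. For a word $s=(s_1,\dots,s_h)$, define
$$\mu_s=\frac12+2\sum_{l\le h}s_l\Delta_l+\Delta_h,\qquad I_s=[\mu_s-\Delta_h,\ \mu_s].$$
If $s'$ extends $s$ by one letter, our choice of $T$ gives
$$I_{s'}\subseteq[\mu_s-\Delta_h,\ \mu_s-\Delta_h/2]. \tag{6}$$
Words that differ only in their last letter have disjoint intervals, ordered by that letter. All the intervals lie in $[1/2,3/4]$.

List the $Q$ words in lexicographic order, with each word before its extensions. The preceding facts show that, if neither of two words extends the other, the earlier word has the smaller $\mu$.

*3) Utilities.* Put $\eta=1/(Q+1)$ and assign to the $n$th word $s$ the slope $v_s=1-n\eta$.

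Consider two distinct words that end in the same job $j$. Neither extends the other, since letters do not repeat. So the one with the smaller $\mu$ comes earlier and has the larger slope. There is therefore an increasing, concave, piecewise linear, 1-Lipschitz function $f_j$ with $f_j(0)=0$ such that
$$f_j'(\mu_s)=v_s\quad\text{for every word }s\text{ ending in }j .$$
These utilities are known to the algorithm.

*4) The hidden ranking.* Draw a uniformly random permutation $(j_1,\dots,j_N)$ of the jobs, and give group $q$ the mean $\mu_{(j_1,\dots,j_q)}$. Along these prefixes the means decrease by (6), and the slopes decrease by at least $\eta$. Every slope is at least $\eta$. So for every draw, the instance is sorted with ranking $j_1,\dots,j_N$.

Fix a machine of group $N$. Let $\mathcal G_h$ be generated by $j_1,\dots,j_h$, and let $J_h=\{j_{h+1},\dots,j_N\}$. We check the conditions of Lemma 6.

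- If the machine hosts no job of $J_h$, it is idle or hosts a job of rank at most $h$. In the first case the difference of means in Lemma 5 is at least $1/2$. In the second it is at least $\Delta_h/2$, by (6). Condition 1 holds with $c_1=\eta/(4m)$.
- The means of groups $q<h$ are $\mathcal G_{h-1}$-measurable. All other means are within $O(\Delta_h)$ of $\frac12+2\sum_{l<h}j_l\Delta_l$. This is Condition 2.
- Given $\mathcal G_{h-1}$, the job $j_h$ is uniform on $J_{h-1}$. Condition 3 holds with $q_h=1/(N-h+1)$.

Each of the $m$ machines thus has at least $1+\sum_{h=1}^{N-1}\frac1{N-h+1}-o(1)=H_N-o(1)$ expected launches. Some permutation attains at least the average total. □

*Discussion.* The bound also applies to algorithms that overspend, provided the expected sum of the jobs' budget excesses is $o(a)$. Stop serving each job from the first slot in which it would exceed its budget. This adds no launch, and the original algorithm can still be simulated because all services are revealed. In a sorted instance $\theta_i^t\le p_i$, so with $\pi=1$ the regret rises by at most the total excess plus $MN$. Unlike the signed aggregate fit of [1], this measure does not let one job's savings cancel another job's excess.

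## VI. Linear Utilities and Equal Prices

The utilities in Theorem 2 are intricate and depend on $T$. We now show that logarithmic growth does not need them. Call an instance *plain* if all prices are $1$, all budgets are $MT/N$, and each $f_j$ is linear with slope in $[0,1]$.

**Theorem 3.** *(a) Let $N$ be a power of two that divides $M$. A budget-respecting algorithm with worst-case expected regret $o(T^{N/(2N-1)})$ on plain instances has at least $M(1+\frac12\log_2N)-o(1)$ expected launches on some plain instance.*

*(b) On plain instances with $M=N$, there is a budget-respecting algorithm with expected regret $O(M^2\sqrt{T\log(2MT)})$ and at most $M(1+\frac12\log_2M)$ expected launches.*

*Proof of (a).* Let $\ell=\log_2N$, so that $a=T^{N/(2N-1)}$. Give job $j$ the slope $j/N$, and label it by the $\ell$-bit expansion of $j-1$, most significant bit first. Label the machines uniformly at random, using each label $M/N$ times. A machine labelled $(d_1,\dots,d_\ell)$ has Bernoulli mean $\frac12+\sum_hd_h\Delta_h$.

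For large $T$, the means lie in $[1/2,3/4]$ and increase with the label. Two labels that first differ in bit $h$ have means at least $\Delta_h/2$ apart. The instance is sorted with $\eta=1/N$, and each machine belongs with the job that has its label.

Fix a machine. Let $J_h$ be the set of jobs that share its first $h$ bits, and let $\mathcal G_h$ reveal the first $h$ bits of all machines. Lemma 5 gives Condition 1 of Lemma 6 with $c_1=1/(4N)$. Deleting the terms of index at least $h$ from the means gives Condition 2. Given $\mathcal G_{h-1}$, the machine's next bit is uniform, so Condition 3 holds with $q_h=1/2$. Sum the conclusion of Lemma 6 over all machines. □

*Proof of (b).* The algorithm always runs a perfect matching of machines to jobs. It therefore respects the budgets and observes every machine.

It maintains an ordered partition of the machines into blocks. Each block is matched to a set of jobs of the same size, with higher blocks receiving the jobs of larger slope. Initially there is one block, and the matching is uniformly random.

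Take $\delta=1/T$ in the definition of $\gamma$, and put $r_t=\sqrt{\gamma/(2t)}$. After slot $t$, sort each block by empirical mean. Wherever two consecutive means differ by more than $2r_t$, split the block and its job set accordingly, one split at a time. Machines whose job lies in their new job set stay. The others are matched uniformly at random to the vacated jobs of their new set.

*Launches.* Fix all service rates. This fixes the splits. The matching within each block remains uniform, because the update is invariant under permutations of the jobs within each new set.

A split into sizes $n_1$ and $n_2$, with $n=n_1+n_2$, thus moves $2n_1n_2/n$ machines in expectation. The entropy in bits of a Bernoulli variable with mean $p$ is at least $4p(1-p)$ [15]. Hence
$$\frac{2n_1n_2}{n}\le\frac12\big(n\log_2n-n_1\log_2n_1-n_2\log_2n_2\big).$$
The right side telescopes over all splits to at most $\frac12M\log_2M$. The initial matching adds $M$ launches.

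*Regret.* The time average of any feasible schedule is a doubly substochastic matrix. So OPT is attained by matching machines and jobs in sorted order throughout.

On $\mathcal E$, every split agrees with the order of the true means. After slot $t$, the true means within a block differ by at most $2Mr_t$. Slot $t+1$ therefore loses at most $2M^2r_t$ in mean utility, and slot $1$ loses at most $M$.

There are at most $M-1$ splits, so each machine's schedule consists of at most $M$ intervals. On $\mathcal E$, the deviations from mean work thus total $O(M\sqrt{\gamma MT})$. The regret on $\mathcal E$ is $O(M^2\sqrt{\gamma T})$, and the complement contributes $O(M)$ in expectation. □

For $M=N$ a power of two, the two parts meet. The threshold on plain instances is exactly $M+\frac12M\log_2M$, with leading term about $0.72\,M\ln M$. By Corollary 1, general prices, budgets and concave utilities raise the leading constant to $1$.

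## VII. Conclusion and Future Works

For jobs with a common window, the square-root regret of [1] can be kept with a number of launches that does not depend on the horizon. In a large cluster, the threshold is $H_N$ launches per machine.

Two gaps remain. First, the bounds in Corollary 1 differ by $O(N\log N)$ launches in total. Second, the lower bounds are asymptotic in $T$. The construction of Theorem 2 needs a horizon doubly exponential in $N$, and that of Theorem 3(a) needs one exponential in $N$. We have not determined the best number of launches for shorter horizons, or the best regret exponent at each launch count below the threshold.
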